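\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Bounds on Tail Probabilities for Non-Colliding Walks\\ and Matrix Beta Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The signed log-likelihood locates a binomial or Poisson distribution to within one step of a standard Gaussian, and a negative binomial distribution to within one step of a Gamma distribution. We show that this intersection property extends to $r$ walks conditioned never to collide. The signed log-likelihood function is unchanged, the continuous variable becomes an eigenvalue of an $r\times r$ random matrix, and one step becomes $r$ steps. For binomial walks both resulting bounds are optimal. We also obtain two-sided inequalities between geometric and exponential last passage times in every rectangle. The proofs rest on two new monotonicity theorems. The main one states that the signed log-likelihood of a real, complex or quaternion matrix Beta distribution is stochastically increasing in the first shape parameter and decreasing in the second.
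\end{abstract}

\section{Introduction}

Let $K$ be the position after $n$ steps of a walk that moves one unit up with probability $p$ and otherwise stays where it is. Let $G$ be the signed log-likelihood of $bin(n,p)$, so that $G(m)$ has the sign of $m-np$ and $G(m)^2/2=D(bin(n,m/n)\Vert bin(n,p))$. With $\Phi$ the standard Gaussian distribution function,
\begin{equation}
\Phi(G(m-1))\le\Pr(K<m)\le\Phi(G(m)).\label{eq:one}
\end{equation}
This \emph{intersection property} goes back to Alfers and Dinges \cite{AD}. It was conjectured in the present form by Harremo\"es and Tusn\'ady \cite{HT} and proved by Zubkov and Serov \cite{ZS}. Harremo\"es \cite{H} deduced it from two results on waiting times. The signed log-likelihood of a Gamma distribution increases stochastically with the shape parameter, and a negative binomial distribution intersects the Gamma distribution from which it is obtained by compounding.

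These results concern a single walk, and we ask what is left of them when several walks interact. Start $r$ walks at $0,1,\dots,r-1$ and condition them never to collide. Let $K_1>\dots>K_r$ be their positions after $n$ steps, and let $Z_1>\dots>Z_r$ be the eigenvalues of a GUE matrix with standard Gaussian diagonal entries. We prove that
\begin{equation}
\Pr\bigl(Z_i\le G(m-r)\bigr)\le\Pr(K_i<m)\le\Pr\bigl(Z_i\le G(m)\bigr)\label{eq:many}
\end{equation}
for every $i$, every $p$ and all integers $r\le m\le n$. Here $G$ is still the signed log-likelihood of one free walk, and neither argument of $G$ can be improved. The inequality between negative binomial and Gamma distributions extends in the same way. It then compares the times that $k$ customers need to pass $r$ queues in series when service is geometric and when it is exponential.

The convergence of these discrete models to the GUE is well known \cite{J01,KOR}. Last passage times in thin rectangles were compared with the GUE in \cite{BS,BM} by coupling each row with a Brownian motion. That method covers general weights, but its error bounds involve unspecified constants and exceptional events. Precise large deviation asymptotics for geometric last passage times were found in \cite{BCMS}. Stochastic orderings between ensembles of one type with different sizes or Dyson indices appear in \cite{T,Ba}. We know of no earlier inequality of the form (\ref{eq:many}) for $r\ge2$.

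Throughout, $\Delta(x)=\prod_{i<j}(x_i-x_j)$, and the words increasing and decreasing are used in the weak sense. A function of one variable acts on a vector coordinate by coordinate. We write $U\preceq U'$ if $E[F(U)]\le E[F(U')]$ for all bounded $F$ that increase in every coordinate. Equivalently, the vectors can be coupled so that $U_i\le U_i'$ for all $i$. This order is preserved by convergence in distribution \cite[Section 6.B]{SS}.

In Section \ref{sec:sll} we describe how the signed log-likelihood moves when a shape parameter is changed. Section \ref{sec:beta} contains the monotonicity theorems for matrix Beta distributions, and Section \ref{sec:limits} their limiting cases. These are turned into intersection inequalities for waiting times in Section \ref{sec:meixner} and for binomial and Poisson walks in Section \ref{sec:kraw}. We end with a summary and some open questions.

\section{The signed log-likelihood for ensembles}\label{sec:sll}

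For $k,l>0$ put $N=k+l$ and
\begin{align*}
G_{k,l}(x)&=\pm\left[2\left(k\ln\frac{k}{Nx}+l\ln\frac{l}{N(1-x)}\right)\right]^{1/2},&&0<x<1,\\
G_k(x)&=\pm\left[2\left(x-k-k\ln\frac xk\right)\right]^{1/2},&&x>0,
\end{align*}
with the signs of $Nx-k$ and $x-k$, respectively. Both functions map onto $\mathbb R$, are smooth in $x$ and the parameters, and have a positive derivative in $x$. We define $G_{k,0}$ and $G_{0,l}$ by continuity. The function $G_k$ is the signed log-likelihood of $\Gamma(k,1)$. As in \cite{H}, $neg(k,\theta)$ is the negative binomial distribution with shape $k$ and mean $k\theta$. The signed log-likelihoods of the discrete families are
\begin{equation}
\begin{gathered}
G_{neg(k,\theta)}(m)=G_{k,m}\left(\tfrac1{1+\theta}\right),\qquad
G_{bin(n,p)}(m)=-G_{m,n-m}(p),\\
G_{Po(\lambda)}(m)=-G_m(\lambda).
\end{gathered}\label{eq:dict}
\end{equation}

Fix a size $r\ge1$ and a number $\alpha>0$, which is half the Dyson index, and put
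\[
c=1+\alpha(r-1).
\]
For $k,l>c-1$ let $B^{k,l}$, $X^k$ and $Z$ be random vectors with $r$ decreasing coordinates in $(0,1)$, $(0,\infty)$ and $\mathbb R$, and with densities proportional to
\[
\Delta(x)^{2\alpha}\prod_ix_i^{k-c}(1-x_i)^{l-c},\qquad
\Delta(x)^{2\alpha}\prod_ix_i^{k-c}e^{-x_i},\qquad
\Delta(x)^{2\alpha}\prod_ie^{-x_i^2/2}.
\]
These are the Jacobi, Laguerre and Hermite ensembles. The values $\alpha=1/2,1,2$ correspond to real, complex and quaternion matrices \cite{F}. In these cases $X^k$ is the spectrum of a Wishart matrix $W_k$ with $k/\alpha$ degrees of freedom and mean $kI$. The vector $B^{k,l}$ is the spectrum of the matrix Beta variable $(W_k+W_l')^{-1}W_k$, where $W_l'$ is independent of $W_k$. The sum $\sum_iG_{k,l}(B_i^{k,l})^2$ is the likelihood ratio statistic for equality of the two covariance matrices.

The reflection $x\mapsto(1-x_r,\dots,1-x_1)$ sends $B^{k,l}$ to $B^{l,k}$, and $G_{l,k}(1-x)=-G_{k,l}(x)$. On signed log-likelihoods it therefore acts as $z\mapsto(-z_r,\dots,-z_1)$. This map reverses $\preceq$ and preserves the distribution of $Z$.

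A density $f$ is called MTP$_2$ if $f(u)f(u')\le f(u\wedge u')f(u\vee u')$. We use the theorem of Preston \cite{P}, see also \cite{KR}: if two probability densities satisfy $f(u)g(u')\le f(u\wedge u')g(u\vee u')$ for all $u,u'$, then $f\preceq g$. The next lemma collects two standard consequences.

\begin{lemma}\label{lem:order}
Let $f$ and $g$ be positive probability densities on an open convex set $\mathcal C\subseteq\mathbb R^r$ that is closed under $\wedge$ and $\vee$, and let $f$ be MTP$_2$. Each of the following conditions implies $f\preceq g$.
\begin{enumerate}
\item[(a)] The ratio $g/f$ is increasing.
\item[(b)] The set $\mathcal C$ is a product of intervals, $g/f$ is increasing in the coordinates $2,\dots,r$, and the first marginal of $f$ is dominated by that of $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under (a),
\[
\frac{g(u\vee u')}{g(u')}\ge\frac{f(u\vee u')}{f(u')}\ge\frac{f(u)}{f(u\wedge u')},
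\]
so Preston's theorem applies. Under (b) the same inequalities hold whenever $u_1\le u_1'$, because $u\vee u'$ and $u'$ then have the same first coordinate. Hence the conditional distribution of the remaining coordinates under $f$ given $u_1$ is dominated by the one under $g$ given $u_1'$. Couple the first coordinates so that $u_1\le u_1'$ and integrate.
\end{proof}

We now fix $l$ and let $k$ vary. Put $\mu(\mathrm ds)=\mathrm ds/(k+Ns)$ on $(0,\infty)$. For a function $v$ write $v[x,y]=(v(x)-v(y))/(x-y)$ and $v[x,x]=v'(x)$.

\begin{lemma}\label{lem:flow}
For fixed $z$ the point $x=G_{k,l}^{-1}(z)$ satisfies $\partial x/\partial k=v(x)$, where
\[
v(x)=\frac{x(1-x)\ln(Nx/k)}{Nx-k},\qquad v(0)=v(1)=0.
\]
For $\operatorname{Re}x>0$, and for $\operatorname{Re}y>0$ or $y=0$,
\begin{equation}
v[x,y]=\int\left(\frac{s(1+s)}{(x+s)(y+s)}-1\right)\mu(\mathrm ds).\label{eq:div}
\end{equation}
For $0<x<1$ the function $R(x,y)=-\partial_xv[x,y]$ is positive and decreasing in $y\in[0,1]$, and $2R(x,x)\le R(x,0)$.
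\end{lemma}

\begin{proof}
The partial derivatives of $G_{k,l}(x)^2/2$ with respect to $k$ and $x$ are $-\ln(Nx/k)$ and $(Nx-k)/(x(1-x))$. This gives $v$. From
\[
\ln\frac{Nx}k=\int\frac{Nx-k}{x+s}\,\mu(\mathrm ds)
\]
we get
\[
v(x)=\int\frac{x(1-x)}{x+s}\,\mu(\mathrm ds)=\int\left(1+s-x-\frac{s(1+s)}{x+s}\right)\mu(\mathrm ds),
\]
and (\ref{eq:div}) follows. Hence
\[
R(x,y)=\int\frac{s(1+s)}{(x+s)^2(y+s)}\,\mu(\mathrm ds),
\]
which is positive and decreasing in $y$. Finally,
\[
R(x,0)-2R(x,x)=\int_0^\infty\frac{1+s}{k+Ns}\cdot\frac{x-s}{(x+s)^3}\dd s.
\]
The first factor decreases in $s$ because $N>k$. The second is the derivative of $s/(x+s)^2$, so it has integral zero and changes sign once, from plus to minus. The integral is therefore non-negative.
\end{proof}

\begin{lemma}\label{lem:score}
Fix $b>0$, real numbers $\epsilon,u,u'$, and finitely many numbers $\nu_j$, and put $y_j=G_{k,l}^{-1}(\nu_j)$. Let $\mathcal C$ be a set as in Lemma \ref{lem:order}, independent of $k$, on which $z_1>\dots>z_r$ and no $z_i$ equals a $\nu_j$. Let $x$ have a density on $G_{k,l}^{-1}(\mathcal C)$ proportional to
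\[
\Delta(x)^b\prod_{i,j}|x_i-y_j|^\epsilon\prod_ix_i^{k-u}(1-x_i)^{l-u'}.
\]
Then the density $f_k$ of $z=G_{k,l}(x)$ is MTP$_2$, and $\partial_k\partial_{z_i}\ln f_k$ has the sign of
\begin{equation}
uR(x_i,0)+u'R(x_i,1)-2R(x_i,x_i)-b\sum_{j\ne i}R(x_i,x_j)-\epsilon\sum_jR(x_i,y_j).\label{eq:score}
\end{equation}
\end{lemma}

\begin{proof}
The product $x_i^k(1-x_i)^l$ is a constant multiple of $e^{-z_i^2/2}$. Up to a factor depending only on $k$, the density $f_k$ therefore equals
\[
\Delta(x)^b\prod_{i,j}|x_i-y_j|^\epsilon\prod_ie^{-z_i^2/2}x_i^{-u}(1-x_i)^{-u'}\frac{\mathrm dx_i}{\mathrm dz_i}.
\]
Each $(x_i-x_j)_+^b$ is TP$_2$ and every other factor depends on one coordinate, so $f_k$ is MTP$_2$. By Lemma \ref{lem:flow} the logarithmic derivative of the last display with respect to $k$ is
\[
b\sum_{i<j}v[x_i,x_j]+\epsilon\sum_{i,j}v[x_i,y_j]+\sum_i\bigl(v[x_i,x_i]-u\,v[x_i,0]-u'v[x_i,1]\bigr).
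\]
Its derivative with respect to $x_i$ is (\ref{eq:score}).
\end{proof}

\section{Inequalities for matrix Beta distributions}\label{sec:beta}

If one shape parameter is shifted by $c$, the density ratio is monotone and we can argue as in \cite{HT,H}.

\begin{theorem}\label{thm:shift}
Let $\alpha>0$. For $l>c-1$ the vector $G_{k,l}(B^{k+c,l})$ is stochastically decreasing in $k>0$. For $k>c-1$ the vector $G_{k,l}(B^{k,l+c})$ is stochastically increasing in $l>0$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:score} with $b=2\alpha$, $u=0$, $u'=c$ and no $\nu_j$. Since $R(x_i,y)\ge R(x_i,1)$, the expression (\ref{eq:score}) is at most
\[
\bigl(c-2-2\alpha(r-1)\bigr)R(x_i,1)=-cR(x_i,1)<0.
\]
So $f_k/f_{k'}$ is increasing for $k<k'$, and Lemma \ref{lem:order}(a) gives the first statement. The second follows by reflection.
\end{proof}

Without the shift this method fails for every $r\ge2$. Take $b=2\alpha$, $u=u'=c$ and $i=1$ in (\ref{eq:score}), and let $x_2,\dots,x_r\to0$. The limit is asymptotic to $(1-c)/(kx_1)<0$ as $x_1\to0$, which is the wrong sign. Instead we increase the size one unit at a time, using the recursion from Anderson's proof of the Selberg integral.

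\begin{lemma}\label{lem:DA}
(From \cite{D,A}, see \cite[Section 4.2]{F}) Let $y_0>\dots>y_r$, and let $w_0,\dots,w_r$ be independent with distributions $\Gamma(a_j,1)$. The zeros $x_1>\dots>x_r$ of $\sum_jw_j/(x-y_j)$ satisfy $y_{i-1}>x_i>y_i$, and on this box they have the density
\[
\frac{\Gamma(\sum_ja_j)}{\prod_j\Gamma(a_j)}\cdot
\frac{\Delta(x)\prod_{i,j}|x_i-y_j|^{a_j-1}}{\prod_{i<j}(y_i-y_j)^{a_i+a_j-1}}.
\]
\end{lemma}

For the rest of this section we take
\[
y_0=1,\quad y_r=0,\quad a_0=l-c+1,\quad a_r=k-c+1,\quad a_1=\dots=a_{r-1}=\alpha,
\]
so that $a_0\le l$ and $a_1+\dots+a_r=k$. Write $y=(y_1,\dots,y_{r-1})$, and let $Q_k(y)$ be the distribution of the zeros.

\begin{lemma}\label{lem:corner}
The distribution $Q_k(y)$ is stochastically increasing in $y$. If $y$ is distributed as $B^{k,l}$ of size $r-1$, and $x$ given $y$ has distribution $Q_k(y)$, then $x$ is distributed as $B^{k,l}$ of size $r$.
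\end{lemma}

\begin{proof}
For fixed weights, implicit differentiation gives
\[
\frac{\partial x_i}{\partial y_j}=\frac{w_j(x_i-y_j)^{-2}}{\sum_hw_h(x_i-y_h)^{-2}}>0,
\]
which proves the first claim. The denominator in Lemma \ref{lem:DA} is
\[
\Delta(y)^{2\alpha-1}\prod_{j=1}^{r-1}y_j^{k-c+\alpha}(1-y_j)^{l-c+\alpha},
\]
and $c-\alpha$ is the value of $c$ for size $r-1$. Hence the joint density of $(x,y)$ is proportional to
\[
\Delta(x)\Delta(y)\prod_{i=1}^r\Bigl(x_i^{k-c}(1-x_i)^{l-c}\prod_{j=1}^{r-1}|x_i-y_j|^{\alpha-1}\Bigr).
\]
Integrate over $y$, using Lemma \ref{lem:DA} with poles $x_1,\dots,x_r$ and all shapes equal to $\alpha$. This replaces the factors containing $y$ by a constant times $\Delta(x)^{2\alpha-1}$.
\end{proof}

In the real case the density ratio will be controlled only in the coordinates $2,\dots,r$. The largest zero is handled by an exact formula.

\begin{lemma}\label{lem:top}
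Fix $l>c-1$ and $z>\nu_1>\dots>\nu_{r-1}$. For $k>c-1$ put $t=G_{k,l}^{-1}(z)$ and $y_j=G_{k,l}^{-1}(\nu_j)$, and let $x$ have distribution $Q_k(y)$. Then $P(k)=\Pr(x_1\le t)$ is decreasing in $k$.
\end{lemma}

\begin{proof}
The function $\sum_jw_j/(x-y_j)$ decreases from $+\infty$ to $-\infty$ on $(y_1,1)$. Thus $P(k)=\Pr(S\le0)$, where $S=\sum_{j=0}^rw_j/(t-y_j)$. On the strip $y_1<\operatorname{Re}\zeta<1$ define, with principal branches,
\[
\Omega(\zeta)=(1-\zeta)^{a_0}\prod_{j=1}^r(\zeta-y_j)^{a_j}.
\]
Then $E[e^{-(\zeta-t)S}]=\Omega(t)/\Omega(\zeta)$. Fix $\sigma\in(t,1)$. All integrals over $\zeta$ are taken upwards along the line $\operatorname{Re}\zeta=\sigma$, where $|\Omega(\zeta)|$ is of order $|\zeta|^{k+a_0}$. For $u\le t$ put
\[
C(u)=\frac1{2\pi\mathrm i}\int\frac{\mathrm d\zeta}{\Omega(\zeta)(\zeta-u)}.
\]
The function $\xi\mapsto E[e^{(t-u)(S-\xi)};S<\xi]$ is continuous. Its two-sided Laplace transform at $\zeta-t$ is $\Omega(t)/(\Omega(\zeta)(\zeta-u))$, which is integrable on the line. Inversion at $\xi=0$ gives
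\[
\Omega(t)C(u)=E\bigl[e^{(t-u)S};S<0\bigr].
\]
Hence $C\ge0$ and $C'\ge0$. Taking $u=t$ we also get
\[
P(k)=\frac1{2\pi\mathrm i}\int J\dd\zeta,\qquad J=\frac{\Omega(t)}{\Omega(\zeta)(\zeta-t)}.
\]

We differentiate with respect to $k$, keeping $\sigma$ locally fixed. The points $t$ and $y_j$ move with velocities $v(t)$ and $v(y_j)$, and $a_r$ grows at unit rate. Differentiation under the integral is allowed because $\partial_kJ=O(|\zeta|^{-1-k-a_0}\ln|\zeta|)$ locally uniformly in $k$. Since $v(\zeta)J\to0$ at both ends of the line, we may add $\partial_\zeta(v(\zeta)J)$ to the integrand. We find
\[
\frac{\partial_kJ+\partial_\zeta(vJ)}J
=\ln\frac t\zeta+\sum_{j=0}^ra_j\bigl(v[t,y_j]-v[\zeta,y_j]\bigr)+v[\zeta,\zeta]-v[t,\zeta].
\]
By (\ref{eq:div}) and the integral formula for the logarithm,
\begin{align*}
v[t,\eta]-v[\zeta,\eta]&=(\zeta-t)\int\frac{s(1+s)}{(t+s)(\zeta+s)(\eta+s)}\,\mu(\mathrm ds),\\
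\ln\frac t\zeta&=-(\zeta-t)\int\frac{k+Ns}{(t+s)(\zeta+s)}\,\mu(\mathrm ds).
\end{align*}
We use the first identity with $\eta=y_j$ and with $\eta=\zeta$, and obtain
\[
\partial_kJ+\partial_\zeta(vJ)=-\frac{\Omega(t)}{\Omega(\zeta)}\int\left(\frac{A(s)}{\zeta+s}+\frac{s(1+s)}{(\zeta+s)^2}\right)\frac{\mu(\mathrm ds)}{t+s},
\]
where
\[
A(s)=k+Ns-s(1+s)\sum_{j=0}^r\frac{a_j}{y_j+s}\ \ge\ k+Ns-a_0s-k(1+s)\ \ge\ 0.
\]
Since also $A(s)\le k+Ns$, the integral over $s$ of the absolute value of the integrand is $O(|\zeta|^{-1}\ln(2+|\zeta|))$. Fubini's theorem gives
\[
P'(k)=-\Omega(t)\int\bigl(A(s)C(-s)+s(1+s)C'(-s)\bigr)\frac{\mu(\mathrm ds)}{t+s}\le0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\alpha\ge1/2$. On the range $k,l>c-1$ the vector $G_{k,l}(B^{k,l})$ is stochastically increasing in $k$ and stochastically decreasing in $l$.
\end{theorem}

\begin{proof}
By reflection it is enough to treat $k$. Fix $\nu_1>\dots>\nu_{r-1}$. Let $f_k$ be the density of $G_{k,l}(x)$ when $x$ has distribution $Q_k(G_{k,l}^{-1}(\nu))$. We first show that
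\begin{equation}
f_k\preceq f_{k'}\qquad\text{for }k<k'.\label{eq:kernel}
\end{equation}
These densities live on a box that does not depend on $k$. They are covered by Lemma \ref{lem:score} with $b=1$, $\epsilon=\alpha-1$ and $u=u'=c$. Fix $i$ and put $\rho(\eta)=R(x_i,0)-R(x_i,\eta)$, which is non-negative and increasing in $\eta$. We have $c=1+(r-1)+(\alpha-1)(r-1)$ and $2R(x_i,x_i)\le R(x_i,0)$. Therefore (\ref{eq:score}) is at least
\begin{equation}
\sum_{j\ne i}\rho(x_j)+(\alpha-1)\sum_{j=1}^{r-1}\rho(y_j)
\ \ge\ \sum_{j\le r-1,\ j\ne i}\rho(y_j)-\frac12\sum_{j=1}^{r-1}\rho(y_j),\label{eq:rho}
\end{equation}
where we used $x_j>y_j$ and $\alpha\ge1/2$. For $i=r$ the right side is non-negative because no term is omitted. For $2\le i<r$ it is non-negative because the omitted term $\rho(y_i)$ is at most the retained term $\rho(y_1)$. Hence $f_{k'}/f_k$ is increasing in the coordinates $2,\dots,r$. The first marginals are ordered by Lemma \ref{lem:top}, so (\ref{eq:kernel}) follows from Lemma \ref{lem:order}(b).

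For $r=1$ the relation (\ref{eq:kernel}) is the theorem. Let $r\ge2$ and assume the theorem for size $r-1$. We can then couple $y$ and $y'$, distributed as $B^{k,l}$ and $B^{k',l}$ of size $r-1$, so that $G_{k,l}(y)\le G_{k',l}(y')$. Put $y''=G_{k',l}^{-1}(G_{k,l}(y))$, so that $y''\le y'$. Given $y$ and $y'$, let $x,x'',x'$ have distributions $Q_k(y)$, $Q_{k'}(y'')$ and $Q_{k'}(y')$. By (\ref{eq:kernel}) and the first part of Lemma \ref{lem:corner}, conditionally on $y$ and $y'$,
\[
G_{k,l}(x)\preceq G_{k',l}(x'')\preceq G_{k',l}(x').
\]
Average over $y$ and $y'$ and apply the second part of Lemma \ref{lem:corner}.
\end{proof}

For $\alpha=1/2,1,2$ the theorem can be read as a statement about matrices. Give the two coupled spectra a common Haar distributed basis of eigenvectors. The resulting matrix-valued signed log-likelihoods are then ordered almost surely in the Loewner order.

\section{Wishart and Gaussian limits}\label{sec:limits}

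Letting a shape parameter tend to infinity gives comparisons between ensembles of different types.

\begin{theorem}\label{thm:limit}
Let $\alpha\ge1/2$ and $k>c-1$. Then
\begin{align}
G_{k,l}(B^{k,l+c})&\preceq G_k(X^k)&&\text{for }l>0,\label{eq:a}\\
G_k(X^k)&\preceq G_{k,l}(B^{k,l})&&\text{for }l>c-1,\label{eq:b}\\
G_k(X^k)&\preceq G_{k'}(X^{k'})\preceq Z&&\text{for }k'\ge k.\label{eq:c}
\end{align}
\end{theorem}

\begin{proof}
We use the classical limit transitions, which follow from the densities by dominated convergence. As $l\to\infty$, both $lB^{k,l}$ and $lB^{k,l+c}$ converge in distribution to $X^k$, and $G_{k,l}(x/l)\to G_k(x)$ locally uniformly. So $G_{k,l}(B^{k,l+c})$ and $G_{k,l}(B^{k,l})$ both converge to $G_k(X^k)$. The first increases in $l$ by Theorem \ref{thm:shift}, and the second decreases in $l$ by Theorem \ref{thm:main}. This proves (\ref{eq:a}) and (\ref{eq:b}).

Monotonicity in $k$ passes to the same limit and gives the first half of (\ref{eq:c}). As $k\to\infty$ we have $(X^k-k)/k^{1/2}\to Z$ in distribution and $G_k(k+zk^{1/2})\to z$ locally uniformly. This gives the second half.
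\end{proof}

\begin{corollary}\label{cor:AD}
Let $\alpha\ge1/2$ and $k,l\ge c$. For every $i$ and $0<x<1$,
\[
\Pr\bigl(Z_i\le G_{k,l-c}(x)\bigr)\le\Pr\bigl(B_i^{k,l}\le x\bigr)\le\Pr\bigl(Z_i\le G_{k-c,l}(x)\bigr).
\]
\end{corollary}

\begin{proof}
For $k,l>c$, the relations (\ref{eq:a}) and (\ref{eq:c}) give $G_{k,l-c}(B^{k,l})\preceq Z$, and reflection gives $Z\preceq G_{k-c,l}(B^{k,l})$. Take the $i$'th coordinate. The boundary cases follow by continuity in $k$ and $l$.
\end{proof}

For $r=1$ this is the Beta inequality of Alfers and Dinges \cite{AD}. For $\alpha=1/2$ and $i=1$ it bounds the null distribution of Roy's largest root from both sides by that of the largest GOE eigenvalue.

\section{Inequalities for Meixner ensembles and last passage times}\label{sec:meixner}

From now on $\alpha=1$, so that $c=r$. A weight $w$ on the non-negative integers defines an ensemble of integers $\ell_1>\dots>\ell_r$ with probabilities proportional to $\Delta(\ell)^2\prod_iw(\ell_i)$. For $k>r-1$ the \emph{Meixner ensemble} $M_1>\dots>M_r$ is the one with weight $neg(k-r+1,\theta)$.

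We pass from discrete to continuous ensembles by Andr\'eief's identity. Let $(P_j)$ and $(Q_h)$, $0\le j,h<r$, be two bases of the polynomials of degree below $r$. For a discrete or continuous ensemble with weight $w$, the generating function in $\xi$ of the number of points in a set $E$ is a constant multiple of
\begin{equation}
\det\left[\int P_jQ_h\,\xi^{1_E}\dd w\right]_{j,h}.\label{eq:andreief}
\end{equation}
Two such counts therefore have the same distribution if their matrices agree up to row and column factors that do not depend on $\xi$. We write $I_p(a,b)$ for the regularized incomplete Beta function.

For $i=1$ and integer $k$ the next lemma is equivalent to Theorem 2.5 of \cite{BCMS}. Related identities between point counts appear in \cite{BO}.

\begin{lemma}\label{lem:meixner}
Put $p=1/(1+\theta)$. For integers $m\ge r$ and every $i$,
\[
\Pr(M_i<m)=\Pr\bigl(B_i^{k,m}\le p\bigr).
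\]
\end{lemma}

\begin{proof}
Put $\kappa=k-r+1$. For the Meixner ensemble take $w(\ell)=\Gamma(\ell+\kappa)(1-p)^\ell/\ell!$ and $E=[0,m)$, with the bases
\[
P_j(\ell)=\frac{\Gamma(\ell+\kappa+j)}{\Gamma(\ell+\kappa)},\qquad Q_h(\ell)=\ell(\ell-1)\cdots(\ell-h+1).
\]
Shift the summation variable by $h$, and use that $neg(a,\theta)$ gives probability $I_p(a,b)$ to $[0,b)$ for integers $b\ge1$. The entries of (\ref{eq:andreief}) become
\[
(1-p)^hp^{-\kappa-j-h}\,\Gamma(\kappa+j+h)\bigl(1+(\xi-1)I_p(\kappa+j+h,m-h)\bigr).
\]
For $B^{k,m}$ the weight is $x^{\kappa-1}(1-x)^{m-r}$. With $E=(0,p]$, $P_j=x^j$ and $Q_h=x^h(1-x)^{r-1-h}$ the entries are
\[
\frac{\Gamma(m-h)}{\Gamma(\kappa+j+m)}\,\Gamma(\kappa+j+h)\bigl(1+(\xi-1)I_p(\kappa+j+h,m-h)\bigr).
\]
So the two counts have the same distribution. Each event in the lemma says that the corresponding count is at least $r+1-i$.
\end{proof}

\begin{theorem}\label{thm:meixner}
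Let $k>r-1$ and $\theta>0$, and define $x_m$ by $G_k(x_m)=G_{neg(k,\theta)}(m)$. For integers $m\ge r$ and every $i$,
\[
\Pr\bigl(X_i^k\le x_{m-r}\bigr)\le\Pr(M_i<m)\le\Pr\bigl(X_i^k\le x_m\bigr).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:meixner} and (\ref{eq:b}),
\[
\Pr(M_i<m)=\Pr\bigl(G_{k,m}(B_i^{k,m})\le G_{k,m}(p)\bigr)\le\Pr\bigl(G_k(X_i^k)\le G_{k,m}(p)\bigr).
\]
In the same way (\ref{eq:a}) gives
\[
\Pr\bigl(B_i^{k,l+r}\le p\bigr)\ge\Pr\bigl(G_k(X_i^k)\le G_{k,l}(p)\bigr)
\]
for $l>0$, and by continuity for $l=0$. Take $l=m-r$ and use (\ref{eq:dict}).
\end{proof}

For $r=1$ this is the inequality between negative binomial and Gamma distributions in \cite{H}.

Now let $k\ge r$ be an integer and fill a $k\times r$ array with independent weights of mean $\theta$. The last passage time is the largest total weight of an up-right path joining opposite corners. It is also the time at which the $k$'th customer leaves the last of $r$ queues in series. Denote it by $T^{geo}$ when the weights are geometric on $\{0,1,\dots\}$, and by $T^{exp}$ when they are exponential.

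\begin{corollary}\label{cor:lpp}
For all $k\ge r\ge1$, all $\theta>0$ and all integers $m\ge0$,
\[
\Pr(T^{exp}\le\theta x_m)\le\Pr(T^{geo}\le m)\le\Pr(T^{exp}\le\theta x_{m+r}).
\]
\end{corollary}

\begin{proof}
By \cite[Propositions 1.3 and 1.4]{J00}, $T^{geo}$ is distributed as $M_1-r+1$ and $T^{exp}$ as $\theta X_1^k$. Apply Theorem \ref{thm:meixner} with $m+r$ in place of $m$.
\end{proof}

\section{Inequalities for binomial and Poisson walks}\label{sec:kraw}

The \emph{Krawtchouk ensemble} $K_1>\dots>K_r$ has the weight $bin(n+r-1,p)$, and the \emph{Charlier ensemble} $L_1>\dots>L_r$ has the weight $Po(\lambda)$. The first describes the non-colliding walks of the introduction after $n$ steps. The second describes $r$ non-colliding Poisson processes of unit intensity at time $\lambda$, started at $0,\dots,r-1$ \cite{KOR}.

\begin{lemma}\label{lem:kraw}
For integers $r\le m\le n$ and every $i$,
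\[
\Pr(K_i<m)=\Pr\bigl(B_{r+1-i}^{m,\,n+r-m}>p\bigr).
\]
\end{lemma}

\begin{proof}
Put $n'=n+r-1$. For the Krawtchouk ensemble take $E=[m,\infty)$. Let $P_j$ be the $j$'th falling factorial of $\ell$, and $Q_h$ the $h$'th falling factorial of $n'-\ell$. The distribution $bin(a+b-1,p)$ gives probability $I_p(a,b)$ to $[a,\infty)$, so the entries of (\ref{eq:andreief}) are
\[
\frac{n'!\,p^j(1-p)^h}{(n'-j-h)!}\bigl(1+(\xi-1)I_p(m-j,n+r-m-h)\bigr).
\]
For $B^{m,n+r-m}$ the weight is $x^{m-r}(1-x)^{n-m}$. With $E=(0,p]$, $P_j=x^{r-1-j}$ and $Q_h=(1-x)^{r-1-h}$ the entries are
\[
\frac{\Gamma(m-j)\Gamma(n+r-m-h)}{(n'-j-h)!}\bigl(1+(\xi-1)I_p(m-j,n+r-m-h)\bigr).
\]
So the two counts have the same distribution. Each event in the lemma says that the corresponding count is less than $i$.
\end{proof}

\begin{theorem}\label{thm:kraw}
For $0<p<1$, integers $r\le m\le n$ and every $i$,
\begin{equation}
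\Pr\bigl(Z_i\le G_{bin(n,p)}(m-r)\bigr)\le\Pr(K_i<m)\le\Pr\bigl(Z_i\le G_{bin(n,p)}(m)\bigr).\label{eq:kraw}
\end{equation}
For $\lambda>0$, integers $m\ge r$ and every $i$,
\[
\Pr\bigl(Z_i\le G_{Po(\lambda)}(m-r)\bigr)\le\Pr(L_i<m)\le\Pr\bigl(Z_i\le G_{Po(\lambda)}(m)\bigr).
\]
\end{theorem}

\begin{proof}
Combine Lemma \ref{lem:kraw} with Corollary \ref{cor:AD} for $k=m$ and $l=n+r-m$. This gives
\[
\Pr\bigl(Z_{r+1-i}>G_{m-r,n+r-m}(p)\bigr)\le\Pr(K_i<m)\le\Pr\bigl(Z_{r+1-i}>G_{m,n-m}(p)\bigr).
\]
Since $-Z_{r+1-i}$ is distributed as $Z_i$, the inequality (\ref{eq:kraw}) follows from (\ref{eq:dict}).

Now take $p=\lambda/n$ and let $n\to\infty$. Then $G_{bin(n,p)}\to G_{Po(\lambda)}$. The weights converge to those of $Po(\lambda)$ and are bounded by $(2\lambda)^\ell/\ell!$ for $n\ge r$. Hence the Krawtchouk ensemble converges to the Charlier ensemble, which proves the second inequality.
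\end{proof}

The gap of $r$ steps in (\ref{eq:kraw}) cannot be reduced, even by a fraction of a step.

\begin{proposition}\label{prop:sharp}
Fix $r\le m\le n$ and a real number $m'\in(0,n)$. If $m'<m$, the upper bound in (\ref{eq:kraw}) with $G_{bin(n,p)}(m')$ fails for $i=r$ and small $p$. If $m'>m-r$, the lower bound with $G_{bin(n,p)}(m')$ fails for $i=1$ and $p$ close to $1$.
\end{proposition}

\begin{proof}
Let $p\to0$. The probability of a configuration is proportional to $(p/(1-p))^{\sum_i\ell_i}$ times a factor that does not depend on $p$. If $\ell_r\ge m$, then $\sum_i\ell_i$ exceeds its minimal value by at least $rm$. Hence $\Pr(K_r\ge m)=O(p^{rm})$.

Restricting the coordinates of $Z$ to $r$ separated unit intervals just above $z$ shows that $\Pr(Z_r>z)\ge\exp(-rz^2/2-O(z))$ as $z\to\infty$. Since $G_{bin(n,p)}(m')^2/2=m'\ln(1/p)+O(1)$, we get
\[
\Pr\bigl(Z_r>G_{bin(n,p)}(m')\bigr)\ge p^{rm'+o(1)}.
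\]
For $m'<m$ this eventually exceeds $\Pr(K_r\ge m)$, which proves the first claim. The second follows on replacing $p$, $K_i$, $m$ and $m'$ by $1-p$, $n+r-1-K_{r+1-i}$, $n+r-m$ and $n-m'$.
\end{proof}

\section{Summary}

The results are of two kinds. Table \ref{tab:dom} lists the domination results, which hold jointly for all $r$ eigenvalues. Table \ref{tab:int} lists the intersection results, in which each discrete distribution function lies between two continuous probabilities taken $r$ steps apart.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Signed log-likelihood & Dominated by & Condition & Theorem\\
\hline\hline
$G_{k,l}(B^{k,l})$ & $G_{k',l'}(B^{k',l'})$ & $k\le k'$, $l\ge l'$ & \ref{thm:main}\\
\hline
$G_{k,l}(B^{k,l+c})$ & $G_{k,l'}(B^{k,l'+c})$ & $l\le l'$ & \ref{thm:shift}\\
\hline
$G_{k,l}(B^{k,l+c})$ & $G_k(X^k)$ & & \ref{thm:limit}\\
\hline
$G_k(X^k)$ & $G_{k,l}(B^{k,l})$, $G_{k'}(X^{k'})$, $Z$ & $k\le k'$ & \ref{thm:limit}\\
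\hline
\end{tabular}
\caption{Domination of ensembles for $\alpha\ge1/2$.}\label{tab:dom}
\end{table}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Discrete model & Continuous model & Result\\
\hline\hline
Meixner ensemble & Complex Wishart & Theorem \ref{thm:meixner}\\
\hline
Geometric last passage & Exponential last passage & Corollary \ref{cor:lpp}\\
\hline
Krawtchouk ensemble & GUE & Theorem \ref{thm:kraw}\\
\hline
Charlier ensemble & GUE & Theorem \ref{thm:kraw}\\
\hline
\end{tabular}
\caption{Intersection within $r$ steps.}\label{tab:int}
\end{table}

\section{Discussion}

The intersection inequalities hold for all sizes, but they are most informative when $r$ is small compared with $n$ or $k$. For fixed $p$ the top binomial walk fluctuates on the scale $n^{1/2}r^{-1/6}$. The gap of $r$ steps is negligible on that scale when $r=o(n^{3/7})$, and the same exponent appears in \cite{BM}. Proposition \ref{prop:sharp} shows that a bound with a smaller gap would have to depend on $p$ or on $i$, or use a different function $G$.

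The identities in Lemmas \ref{lem:meixner} and \ref{lem:kraw} involve one level $m$ at a time, so our intersection inequalities concern one walk at a time. We have not proved that a single coupling places all $r$ walks within the stated bounds. Such a coupling would be a version of Tusn\'ady's lemma for non-colliding walks. We have also left out the levels $m<r$ and $m>n$, which correspond to singular matrix Beta distributions.

The assumption $\alpha\ge1/2$ is used only in (\ref{eq:rho}). It covers all the matrix cases, and we do not know whether Theorem \ref{thm:main} holds for smaller $\alpha$. Another natural question is whether (\ref{eq:many}) remains true when the success probability changes from step to step, with $G$ the signed log-likelihood of the corresponding free walk.

\end{document}
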